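# The Message Complexity of (Weighted) Reservoir Sampling When the Sample Stays Distributed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maintaining a weighted sample without replacement of size exactly $k$ from a stream that arrives in mini-batches at $p$ processors, $2\le p\le k$, where each sampled item stays at the processor that received it. For any fixed stream of $n\ge 2k$ items with integer weights up to $U$, our algorithm stores $O(k)$ items, has the exact sample distribution after each batch, and sends

$$O\left(\sqrt{kp}\,\log\frac np+k\Big(\frac pk\Big)^{1/(U+1)}\Big(1+\frac{\log U}{\log\log(4k/p)}\Big)\right)$$

messages in expectation, regardless of the number of batches. We prove a matching lower bound for $p\ge\log k$ and $n\ge 4k\log(2U)$, and for uniform sampling without these two conditions. Doubling the length of the stream thus costs $\Theta(\sqrt{kp})$ messages, compared with $\Theta(k)$ when the sample is kept at a coordinator.

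## 1 Introduction

Reservoir sampling maintains a random sample of a stream that is too large to store. When the stream is spread over $p$ processing elements (PEs), the main cost is communication. The classical formulation asks a coordinator to hold the sample. Every item that enters the sample must then be sent, and $\Omega(k\log(n/k))$ messages are needed for a sample of $k$ out of $n$ items [4, 12].

Hübschle-Schneider and Sanders [7] use a different convention: each PE keeps the sampled items from its own input. Their fixed-size algorithm moves no items. However, it ends every batch with a distributed selection in which all PEs take part. We ask how many messages such a distributed reservoir really needs. The known lower bound does not apply, but the PEs must still agree on local sample sizes that sum to $k$ and have the right joint distribution.

There is reason to expect a saving. If a PE holds about $k/p$ sampled items, that number has a standard deviation of about $\sqrt{k/p}$. It should therefore be possible to leave it unchanged while its mean drifts by that much. The difficulty is to do so without any error in the distribution, for unequal weights, and without knowing what the other PEs have received.

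### 1.1 Mini-Batch Model

Items arrive in mini-batches, which may be split arbitrarily among the PEs and may be empty. After each batch, the PEs exchange messages until they are done. As in continuous monitoring [4, 6], we count messages, and silence is free. The stream does not depend on the algorithm's random choices.

Our algorithm uses messages of $O(1)$ words, where a real-valued key counts as one word. One PE doubles as a coordinator that handles only counts and keys. Our lower bounds allow arbitrary point-to-point messages, shared randomness and a common batch counter.

### 1.2 Problem Definition

Item $i$ has weight $w_i\in 1..U$, where $a..b$ denotes $\{a,\dots,b\}$. A *weighted sample* of size $k$ is the set obtained by $k$ times drawing a remaining item with probability proportional to its weight. *Uniform* sampling is the case $U=1$.

After each batch, every PE marks some of the items it has received and still stores. If $t$ items have arrived, the marked items must form a weighted sample of size $\min(k,t)$. As in [4, 7, 8], this is a requirement on each point in time separately. In our algorithm, an item may leave the sample and return later.

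Throughout, $2\le p\le k$, $n\ge2k$ and $\kappa:=k/p$. We write $\log$ for the binary logarithm.

### 1.3 Results

Define

$$\Phi:=\sqrt{kp}\,\log\frac np+k\,\kappa^{-1/(U+1)}\Big(1+\frac{\log U}{\log\log 4\kappa}\Big).$$

We show that $O(\Phi)$ expected messages suffice (Theorem 5). They are also necessary if $p\ge\log k$ and $n\ge4k\log(2U)$ (Theorem 8). For uniform sampling, the complexity is $\Theta(\sqrt{kp}\log(n/p))$ without these conditions.

The weights do not affect the cost of a longer stream, but they add a separate charge. This is $\Theta(k^{2/3}p^{1/3})$ for weights in $\{1,2\}$ and grows to $\Theta(k\log U/\log\log4\kappa)$ for large $U$. Spare items are essential: an algorithm that stores only the sample needs $\Omega(k\log(n/k))$ messages (Corollary 9).

The main tool is a replacement for the sorted random keys of a PE. Each entry of the replacement has exactly the right distribution, but a sequence of length $\nu$ takes only $O(\sqrt\nu)$ distinct values in expectation.

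## 2 Related Work

**Uniform Reservoir Sampling.** Cormode et al. [4] maintain a sample at a coordinator. Tirthapura and Woodruff [12] show that this takes $\Theta(k\log(n/k))$ messages for $k\ge p$. We borrow the halving sampling level from the former and the lazily refreshed local threshold from the latter. Sanders et al. [10, Section 4.4] keep oversized local reservoirs and draw the local sample sizes when a sample is requested. This involves all PEs for each request.

**Weighted Reservoir Sampling.** Jayaram et al. [8] maintain a weighted sample at a coordinator. For $k\ge p$ and total weight $W$, they use $O(k\log(W/k))$ messages, which is optimal in that setting. Our bound on the number of heavy items resembles their level sets. The algorithm of [7] is designed for low latency and balanced load, which we do not optimize.

**Tracking and Couplings.** Huang, Yi and Zhang [6] track the stream length within a factor $1\pm\varepsilon$, with constant success probability, using $\Theta((\sqrt p/\varepsilon)\log n)$ messages for $p\le\varepsilon^{-2}$. Our first term has this form with $\varepsilon=k^{-1/2}$, but an approximate count does not yield an exact sample. Couplings under which similar distributions usually give equal outcomes are well studied, see, e.g., [1]. We need one that is also monotone in two parameters. We build it from minima of independent variables, as in the theory of max-infinitely divisible laws [2].

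## 3 Preliminaries

### 3.1 Exponential Keys

Give item $i$ an independent exponential *key* $v_i$ of rate $w_i$. The $k$ items with the smallest keys then form a weighted sample [5, 7].

### 3.2 Counting and Selection

We use two standard routines (cf. [3, 11]). With $s:=\lceil\sqrt\kappa\rceil$, each takes $O(k/s+ps)=O(\sqrt{kp})$ messages.

**Counting.** To detect the arrival at which a global count reaches a target of size $O(k)$, each PE signals every $s$-th local event. Once the signalled total is within $ps$ of the target, the coordinator polls the exact counts and has every further event signalled.

**Selection.** To find the entry of rank $k+1$ in $p$ sorted lists of total length $O(k)$, each PE sends every $s$-th entry. The $i$-th smallest entry received has a global rank between $is$ and $(i+p)s$. The coordinator can therefore name an interval with $O(ps)$ entries that contains the desired one. It collects these entries and the number of entries below them.

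### 3.3 Truncated Binomial Distributions

Fix $q\in(0,1)$. Let $f_\nu$ and $F_\nu$ be the mass function and distribution function of $\mathrm{Bin}(\nu,q)$, and let $m_\nu(c)$ be its mean conditioned on being at most $c$. Define

$$d_\nu(c):=m_\nu(c)-m_\nu(c-1),\qquad h_\nu(c,q):=-\frac{\partial}{\partial q}\ln F_\nu(c)=\frac{\nu q-m_\nu(c)}{q(1-q)}.$$

The next lemma is a finite-source relative of the convexity of Erlang's loss formula [9]. We include a proof.

**Lemma 1.**

(a) For $0\le c\le\nu$, we have $\nu q-m_\nu(c)\le(\nu q-c)_++\sqrt{\nu q(1-q)}$.

(b) For $1\le c\le\nu$, we have $d_\nu(c)\ge d_{\nu-1}(c)$.

*Proof.* We omit the index $\nu$ where possible. Let $X$ be $\mathrm{Bin}(\nu,q)$ conditioned on $X\le c$, and let $D:=c-X$ have mean $\mu$ and variance $V$. Put $m:=m(c)$, $\lambda:=\nu q-m$ and $B:=f(c)/F(c)$. Multiply the identity $(1-q)\,i f(i)=q(\nu-i+1)f(i-1)$ once by $1$ and once by $c+1-i$, and sum over $i\in1..c$. This gives

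$$\lambda=q(\nu-c)B,\qquad (1-q)m=\lambda\mu+V. \tag{1}$$

Hence $\lambda\ge0$ and $\lambda\mu\le\nu q(1-q)$. Since $\lambda-\mu=\nu q-c$, part (a) follows.

For (b), we first show that $d(c+1)\le d(c)$ for $1\le c<\nu$. From $m(c)=Bc+(1-B)m(c-1)$, the same relation for $c+1$, and (1), we obtain

$$d(c)=\frac{\mu B}{1-B}=\frac{\mu\lambda}{m-qc},\qquad d(c+1)=\frac{(1+\mu)f(c+1)}{F(c+1)}=\frac{(1+\mu)\lambda}{\lambda+(1-q)(c+1)}.$$

Substituting $c=m+\mu$ turns $d(c+1)\le d(c)$ into $(1-q)m\le\lambda\mu+\mu(1+\mu)$. By (1), this says $V\le\mu(1+\mu)$. The function $F$ is log-concave, so $\mathbf P[D\ge i+j]\le\mathbf P[D\ge i]\,\mathbf P[D\ge j]$. Summing over $i,j\ge1$ gives $\mathbf E\binom D2\le\mu^2$, which is the required bound on $V$.

Now condition on the outcome of one additional trial. For $1\le c\le\nu$,

$$m_{\nu+1}(c)-m_\nu(c)=\frac{qF(c-1)}{qF(c-1)+(1-q)F(c)}\cdot\big(1-d(c)\big).$$

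The first factor is nondecreasing in $c$ by log-concavity. The second is nondecreasing, and it is nonnegative because $d(1)\le1$. The left side vanishes for $c=0$, so it is nondecreasing on $0..\nu$. Thus $d_{\nu+1}(c)\ge d_\nu(c)$ for $c\le\nu$. The case $c=\nu+1$ is trivial, as $d_\nu(\nu+1)=0$. ∎

## 4 Reservoir Sampling

We first treat items that come in groups with identically distributed keys. Section 4.1 shows that their sorted keys can be replaced by other sequences. Section 4.2 constructs sequences with many ties, and Section 4.3 uses them to save messages. Section 4.4 reduces weighted sampling to this case. We process one item at a time until Section 4.5 removes this assumption.

### 4.1 Quotas and Pseudo-Keys

Let the items be partitioned into *groups*, each located on one PE. There are two kinds.

- In a *random* group $g$, the keys are independent with distribution function $G_g$. This is an increasing bijection from a common interval $(0,T)$, $T\le\infty$, onto $(0,1)$.
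- In a *fixed* group, the keys are given constants in $(0,T)$. All these constants are distinct, and each PE has at most one fixed group.

Initially there are more than $k$ items, and further ones arrive in a given order. The *ideal process* draws the keys and samples the $k$ smallest.

*Pseudo-keys* for a random group with $\nu$ items are random variables $y_{g,1}\le\dots\le y_{g,\nu}$ such that each $y_{g,r}$, taken alone, is distributed like the $r$-th smallest of $\nu$ keys. Different groups are independent. The pseudo-keys of a fixed group are its sorted keys.

Sort all pseudo-keys, breaking ties by $r$. Almost surely, ties occur only within a group. We call the first $k$ pseudo-keys *sampled* and the next one the *threshold* $\tau$. The *quota* $K_g$ is the number of sampled pseudo-keys of $g$. A fixed group marks its $K_g$ items with the smallest keys. A random group marks a uniformly random $K_g$-subset, using independent random tags on its items.

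**Lemma 2.** At any given time, the threshold, the quotas and the marked set have the same joint distribution as in the ideal process.

*Proof.* Fix quotas $(c_i)$ with sum $k$, a group $g$ and a Borel set $A$. Consider the event that these are the quotas, that the threshold belongs to $g$, and that $\tau\in A$. Its probability is

$$\int_A\ \prod_{i\ne g}\big(\mathbf P[y_{i,c_i}<z]-\mathbf P[y_{i,c_i+1}<z]\big)\ \mathbf P[y_{g,c_g+1}\in dz],$$

where $y_{i,0}=0$ and entries beyond the end of a sequence are $\infty$. This expression involves only the distributions of single pseudo-keys. The sorted keys of the ideal process are one valid choice of pseudo-keys, so they give the same value. In the ideal process, the order of the items within a random group is uniform and independent of the sorted keys. Hence the marked sets agree as well. ∎

### 4.2 Pseudo-Keys with Few Values

For each random group and all $1\le r\le\nu$, we use independent variables $Z_{r,\nu}\in(0,1]$ with

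$$\mathbf P[Z_{r,\nu}\ge q]=\frac{F_\nu(r-1)\,F_{\nu-1}(r)}{F_\nu(r)\,F_{\nu-1}(r-1)}\qquad(0<q<1). \tag{2}$$

The variables $Z_{1,\nu},\dots,Z_{\nu,\nu}$ are drawn when the group's $\nu$-th item arrives. With $\nu$ items present, we set

$$Y_r^\nu:=\min\{Z_{r',\nu'}: r\le r'\le\nu'\le\nu\},\qquad y_{g,r}:=G_g^{-1}(Y_r^\nu).$$

**Lemma 3.** Equation (2) defines a distribution, and the $y_{g,r}$ are pseudo-keys. They never increase when an item arrives.

*Proof.* The right side of (2) tends to $1$ as $q\to0$. Its negative logarithmic derivative is the hazard rate

$$\eta_{r,\nu}(q)=\frac{d_\nu(r)-d_{\nu-1}(r)}{q(1-q)},$$

which is nonnegative by Lemma 1(b). So (2) is a survival function, with any remaining mass placed at $1$. For $0\le c<\nu$, telescoping gives

$$\prod_{r>c}\mathbf P[Z_{r,\nu}\ge q]=\frac{F_\nu(c)}{F_{\nu-1}(c)},\qquad \mathbf P[Y^\nu_{c+1}\ge q]=F_\nu(c). \tag{3}$$

The latter is the survival function of the $(c+1)$-th smallest of $\nu$ uniform variates. Monotonicity in $r$ and $\nu$ is clear from the definition. ∎

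Letting $q\to1$ in (2) shows that $\mathbf P[Z_{r,\nu}<1]=1/(\nu-r+1)$. An arrival therefore produces only $O(\log 2\nu)$ relevant variates in expectation.

### 4.3 Tracking the Quotas

The coordinator knows $\tau$, all positive quotas, and the largest sampled pseudo-key of each group. A group knows its own quota and an earlier value $u_g\ge\tau$ of the threshold. To initialize this state, we run one selection, broadcast the result, and send one message per nonempty group. Algorithm 1 then handles an arrival. Within it, "sampled" refers to the current quotas.

**Algorithm 1.** Arrival of the $\nu$-th item of group $g$.

```
if g is fixed then insert the item's key
else
    draw Z[1,ν], ..., Z[ν,ν] and update the pseudo-keys
    if no r ≥ max(K_g, 1) has Z[r,ν] < G_g(u_g) then return    — no message
report to the coordinator, which continues:
while some group other than g has a positive quota do
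    z := largest sampled pseudo-key outside g;  i := its group
    a := number of sampled pseudo-keys of i equal to z          — ask i
    b := number of unsampled pseudo-keys of g below z           — ask g
    move min(a, b) units of quota from i to g
    fetch the largest sampled and smallest unsampled pseudo-key of i
    if b ≤ a then break
fetch the largest sampled and smallest unsampled pseudo-key of g
τ := minimum of τ and the unsampled pseudo-keys fetched
u_g := τ
```

Let $\tau_t$ be the threshold after $t$ arrivals, and let $\tau_t^*$ be its counterpart in the ideal process. Both are nonincreasing in $t$. Let $n_g$ be the final size of a random group $g$, and let $H$ be the number of fixed keys in $(\tau^*_{\rm last},\tau^*_0]$.

**Lemma 4.** Algorithm 1 maintains the correct quotas. After initialization, its expected number of messages is

$$O\Big(\sum_{g\text{ random}}\sqrt{n_g}+\mathbf E[H]+\sum_t\rho_t\Big).$$

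Here $\rho_t=1$ if arrival $t$ goes to a fixed group. If it is the $\nu$-th item of a random group $g$, then we may choose any $\delta\in(0,1]$ and take

$$\rho_t=\min\big(1,\,24/\sqrt{\nu\delta}\big)+\mathbf P[G_g(\tau^*_{t-1})>1-\delta].$$

*Proof.* **Correctness.** Without a report, pseudo-keys of rank at least $K_g$ can only change to values of at least $u_g\ge\tau$. The quotas, the threshold and the largest sampled pseudo-key thus stay the same.

After a report, the loop removes pseudo-keys of other groups from the sample in decreasing order. It stops when no unsampled pseudo-key of $g$ lies below a sampled one. The sampled pseudo-keys of $g$ are then below the last one removed, or at most the old threshold if none was removed. So the quotas are correct. Groups that were not contacted have no unsampled pseudo-key below the old threshold, so the new threshold is correct too.

Each iteration takes $O(1)$ messages. All but the last remove a value $z\in[\tau_t,\tau_{t-1}]$ from the sample completely. It therefore suffices to bound the number of reports and the number of *passed values*. These are the distinct pseudo-key values in $(\tau_t,\tau_{t-1}]$ outside the group of arrival $t$, summed over $t$.

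**Passed values.** By Lemma 2 and monotonicity, a fixed key $z$ is passed with probability at most $\mathbf P[\tau_0^*\ge z]-\mathbf P[\tau^*_{\rm last}\ge z]$. These terms sum to $\mathbf E[H]$.

Now take a random group $i$ that has $\nu$ items and does not receive arrival $t$. For $q\in(0,1)$, put $z=G_i^{-1}(q)$. Let $N_i(q)$ be the number of pseudo-keys of $i$ strictly below $z$, and let $N^t(q)$ be this number for all groups together at time $t$. The indicator of $z\in(\tau_t,\tau_{t-1}]$ is

$$I_t(q)=\mathbf 1[N^{t-1}(q)\le k]-\mathbf 1[N^t(q)\le k].$$

Every distinct value among the $Y_r^\nu$ equals some $Z_{r,\nu'}$ with $\nu'\le\nu$ and $r>N_i(Z_{r,\nu'})$. The variable $\varphi(q):=\mathbf 1[r>N_i(q)]\,I_t(q)$ depends on $Z_{r,\nu'}$ only through the event $Z_{r,\nu'}<q$, and it vanishes on that event. By independence, $Z_{r,\nu'}$ therefore contributes at most $\int_0^1\eta_{r,\nu'}(q)\,\mathbf E[\varphi(q)]\,dq$ passed values in expectation. By (3), the hazard rates with $r>c$ and $\nu'\le\nu$ sum to $h_\nu(c,q)$. So the expected number of values of $i$ passed at time $t$ is at most

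$$\int_0^1\mathbf E\big[h_\nu(N_i(q),q)\,I_t(q)\big]\,dq .$$

The integrand is a difference of two expectations. Each involves only the groups' counts below one point $z$ at one time. These counts are independent and distributed as in the ideal process, so we may evaluate the integrand there.

In the ideal process, $I_t(q)=1$ for at most one $t$. Moreover, $\nu q-N_i(q)$ is a martingale in $\nu$. By Doob's $L^2$ inequality, its maximal absolute value has expectation at most $2\sqrt{n_iq(1-q)}$. With Lemma 1(a), the sum over all $t$ is at most

$$\int_0^1\frac{3\sqrt{n_iq(1-q)}}{q(1-q)}\,dq=3\pi\sqrt{n_i}.$$

**Reports.** Let arrival $t$ be the $\nu$-th item of a random group $g$. Just before it, put

$$q:=G_g(\tau),\qquad u:=G_g(u_g),\qquad \ell:=\nu(1-q),\qquad \ell':=\nu(1-u)\le\ell.$$

Call the arrival *stale* if $\sqrt\ell-\sqrt{\ell'}>1$. A stale report increases $\sqrt{1-G_g(u_g)}$ by more than $1/\sqrt{n_g}$, so there are at most $\sqrt{n_g}$ of them.

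Suppose the arrival is not stale and $\ell\ge4$. Then $\ell'\ge\ell-2\sqrt\ell+1\ge\ell/4$. Let $c:=\max(K_g-1,0)$, and let $R:=\nu-1-K_g$ be the number of unsampled items in $g$. We evaluate the binomial distributions at $u$ and use $F_{\nu-1}(c)-F_\nu(c)=uf_{\nu-1}(c)=-\frac u\nu\,\partial_uF_\nu(c)$. By (3) and Lemma 1(a), the conditional probability of a report is

$$1-\frac{F_\nu(c)}{F_{\nu-1}(c)}\le\frac u\nu\,h_\nu(c,u)\le\frac{(R+2-\ell')_++\sqrt{\ell'}}{\ell'}\le4\Big(\frac R\ell-1\Big)_++\frac{16}{\sqrt\ell}.$$

For $\ell<4$, the final bound holds trivially.

By Lemma 2, the pair $(R,q)$ is distributed as in the ideal process. There, $R=A(1-q)$, where $A(y)$ counts the keys $v$ of $g$ with $1-G_g(v)\le y$. The ratio $A(y)/y$ is a martingale with mean $\nu-1$ as $y$ decreases. Doob's inequality gives

$$\mathbf E\sup_{y\ge\delta}\Big(\frac{A(y)}{\nu y}-1\Big)_+\le\frac2{\sqrt{\nu\delta}}.$$

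Distinguishing whether $1-q\ge\delta$, a report that is not stale has probability at most $\rho_t$. ∎

### 4.4 Weighted Reservoir Sampling

Every item draws its exponential key $v_i$, which we now call its *real key*. Real keys decide which items are stored, while pseudo-keys decide which are marked. Put $x:=2+\frac1{12}\ln\kappa$. All transitions below are detected by counting.

**Start-up.** Until $16k$ items have arrived, all items are stored. Up to the $k$-th, all are marked. From the $(k+1)$-th on, we run Algorithm 1. If $U\le x$, the items of one PE that have the same weight form a random group. Otherwise, the items of each PE form a fixed group with their real keys.

**Epochs.** Then follow epochs $T=1,\frac12,\frac14,\dots$ In epoch $T$, an item is a *candidate* if $v_i\le T$. The epoch ends when there are $16k$ candidates, and that moment belongs to a later epoch. Epoch $T$ thus starts with $16k$ stored items, namely those with $v_i\le2T$. Here and below, we read $2T$ as $\infty$ for $T=1$.

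An epoch is *good* if at least $4k$ of these items are candidates. In a good epoch, we store only candidates and run Algorithm 1 on them with fresh randomness and the following groups.

- A candidate is *heavy* if $w_iT>x$. The heavy candidates of a PE form a fixed group with their real keys.
- Every other candidate draws a *multiplicity* $M_i:=1+\mathrm{Poisson}(w_i(T-v_i))$. The candidates of a PE with multiplicity $M$ form a random group with $G(z)=1-(1-z/T)^M$.

In a bad epoch, the coordinator collects all real keys up to $2T$ as they appear. It keeps the $k$ smallest and notifies the PEs of changes. The PEs store the candidates and the sample.

**Theorem 5.** For weights in $1..U$, the algorithm maintains a weighted sample, stores at most $17k$ items besides the current batch, and sends $O(\Phi)$ messages in expectation. For real weights in $[1,U]$, the same holds with $\kappa^{-1/(U+1)}$ replaced by $1$.

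*Proof.* The space bound is immediate.

**Distribution.** During start-up, the sample is exact by Lemma 2. For epoch $T$, condition on the following information $\mathcal H$: the multiplicities of all items with $v_i\le T$ and $w_iT\le x$, and the real keys of all other items. It determines when the epoch starts and ends, whether it is good, and all its groups.

Given $M_i=M$, the density of $v_i$ on $(0,T)$ is proportional to

$$e^{-w_iv}\cdot e^{-w_i(T-v)}(T-v)^{M-1}\ \propto\ (T-v)^{M-1}.$$

So the real keys, given $\mathcal H$, are exactly the ideal process for our groups. In a good epoch, the $k+1$ smallest real keys belong to candidates. By Lemma 2, the marked set then has the same conditional distribution as the set of the $k$ items with the smallest real keys. In a bad epoch, it is that set. Summing over the epochs to which a given time may belong proves exactness.

**Cost of the start-up.** If $U>x$, the cost is $O(k)$ by Lemma 4. In this case $\kappa^{-1/(U+1)}\ge e^{-12}$, so this is $O(\Phi)$.

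If $U\le x$, there are at most $pU$ groups. Hence $\sum_g\sqrt{n_g}\le\sqrt{16kpU}=O(\sqrt{kp}\log2\kappa)$. With $k+d$ items present, the ideal threshold is the $d$-th largest key. Each key exceeds $\ln(32k/d)$ with probability at most $d/(32k)$. By a Chernoff bound, the threshold exceeds this value with probability at most $e^{-d/6}$. These probabilities sum to $O(1)$, and we use $\delta=(d/32k)^U$ for the next arrival.

Any $D$ arrivals have $\sum1/\sqrt\nu\le2\sqrt{pUD}$. Those with $D\le d<2D$ therefore contribute

$$O\Big(\sqrt{pUD}\,\Big(\frac{32k}D\Big)^{U/2}\Big)=O\Big(D_0\Big(\frac{D_0}D\Big)^{(U-1)/2}\Big),\qquad D_0:=32k\Big(\frac{pU}{32k}\Big)^{1/(U+1)}.$$

The arrivals with $d<D_0$ contribute $O(D_0)=O(k\kappa^{-1/(U+1)})$. We sum the rest over $D=D_0,2D_0,4D_0,\dots$ For $U\ge2$, the sum is geometric and equals $O(D_0)$. For $U=1$, it has $O(\log2\kappa)$ terms of size $O(\sqrt{kp})$. Both are $O(\Phi)$.

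**Cost of one epoch.** Counting and selection take $O(\sqrt{kp})$ messages. An item with $v_i\le2T$ is a candidate with probability at least $1/2$. By Hoeffding's inequality, an epoch is thus bad with probability at most $e^{-2k}$. A bad epoch ends after at most $32k$ further such items in expectation. Bad epochs therefore add $O(1)$ expected messages per epoch.

For a good epoch, condition only on which keys are at most $T$ and which are at most $2T$. We apply Lemma 4 given $\mathcal H$ and then average. For multiplicity $M$, choose $\delta=2^{-M}$. The event in $\rho_t$ then says that the real threshold exceeds $T/2$. Each of at least $4k$ candidates has a key below $T/2$ with probability at least $1/2$. So this event has probability at most $e^{-k/2}$, which sums to $O(1)$ over the at most $16k$ arrivals.

Write $M_g$ for the multiplicity of group $g$. By the Cauchy–Schwarz inequality and $\sum_g2^{-M_g}\le p$, the remaining cost of the random groups, including their initialization, is of order

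$$\sum_g2^{M_g/2}\sqrt{n_g}\le\sqrt p\,\Big(\sum_i4^{M_i}\Big)^{1/2}.$$

The multiplicity $M_i$ is a Poisson variable with parameter $y=w_iT$ conditioned on being positive. Hence $\mathbf E[4^{M_i}]=(e^{4y}-1)/(e^y-1)\le4e^{3y}$. By Jensen's inequality, the epoch costs

$$O\big(e^{\frac32\min(x,UT)}\sqrt{kp}\big)$$

messages, apart from its heavy candidates.

**Cost of all epochs.** By Markov's inequality, epoch $T<1$ is reached with probability at most $2TnU/(16k)$. In expectation, there are thus $O(\log(n/k))$ epochs with $T\le1/U$, and each costs $O(\sqrt{kp})$.

There are at most $\lceil\log U\rceil$ other epochs, and none if $U=1$. Each costs $O(e^{3x/2}\sqrt{kp})=O(k\kappa^{-3/8})$. For $U\ge2$, we have $\kappa^{-3/8}\le\kappa^{-1/(U+1)}\kappa^{-1/24}$. Since $\kappa^{-1/24}=O(1/\log\log4\kappa)$, these epochs cost $O(\Phi)$ in total.

**Cost of heavy candidates.** These exist only if $U>x$. An item arrives once. Since the real threshold never increases, an item also counts towards $H$ in at most one epoch. It suffices to count the items that are ever heavy.

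Consider such an item, not among the first $16k$, with weight in the class $(x^j,x^{j+1}]$. Here $j\ge1$ because $T\le1$. Just before its arrival, the current epoch had $T>x^{-j}$. So fewer than $16k$ earlier items of its class have keys of at most $x^{-j}$. Each item of the class has such a key independently with probability greater than $1/2$. A class thus contributes at most $32k$ items in expectation. The total is $O(k+k\log U/\log x)=O(\Phi)$.

For real weights, we always use fixed groups during start-up, at cost $O(k)$. The analysis of the epochs does not use that the weights are integers. ∎

For $U=1$, the second term of $\Phi$ equals $\sqrt{kp}$, which gives the following.

**Corollary 6.** A uniform sample can be maintained with $O(\sqrt{kp}\log(n/p))$ expected messages and $O(k)$ stored items.

### 4.5 Processing Mini-Batches

Order the items of a batch by PE and then by local position. Each PE tentatively processes its items up to the first one that requires a message, and it announces that position. The coordinator serves the earliest announcement. A PE that is contacted returns to the position being served, handles the request, and resumes with the same random variates. It then announces its next position, if any.

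This reproduces the item-by-item execution for a fixed order. Every announcement is either served or superseded by a message to its sender. The number of messages therefore grows by only a constant factor, and Theorem 5 holds for arbitrary batches.

## 5 Lower Bounds

Fix a sequence of items together with their PEs. Let item $t>k$ arrive at PE $j$. Let $X$ and $X'$ be the numbers of items of PE $j$ in a weighted sample of the first $t-1$ and the first $t$ items. We write $\Delta_t$ for the total variation distance between their distributions. As observed in [6], lower bounds require unpredictable arrival times, which we obtain from empty batches.

**Lemma 7.** For every correct algorithm, the sequence can be split into batches so that the expected number of messages is at least $\sum_{t>k}\Delta_t$.

*Proof.* Let each batch independently contain the next item with probability $1/2$ and be empty otherwise. Fix a history of batches with $t-1$ items, and run both continuations with the same random bits. If neither sends a message, all PEs other than $j$ mark the same items in both. Both samples have size $k$, so PE $j$ marks equally many items in both.

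The two probabilities of sending a message thus sum to at least $\Delta_t$, and the batch costs at least $\Delta_t/2$ in expectation. The expected number of batches that start with $t-1$ items is $2$. Summing over $t$ gives the bound on average over the splittings, and hence for one of them. ∎

**Theorem 8.** For every correct algorithm, some stream of $n$ items with weights in $1..U$ requires

$$\Omega\big(\sqrt{kp}\log(n/p)+k\kappa^{-1/(U+1)}\big)$$

messages in expectation. If $p\ge\log k$ and $n\ge4k\log(2U)$, some stream requires $\Omega(\Phi)$ messages.

*Proof.* We give one sequence for each term and pad it to length $n$ if necessary.

**Uniform items.** The first $k$ items go to PE 1, and item $t=k+d$ goes to PE $j=1+(d\bmod p)$. Suppose $j\ne1$. Then PE $j$ has at most $d/p$ earlier items. So $X$ is hypergeometric with mean at most $k/2$ and variance $\sigma^2\le2kd^2/(pt^2)$.

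Classical reservoir sampling couples the two counts so that $X'=X+1$ with conditional probability $(k-X)/t$, and $X'=X$ otherwise. For every integer $y$, this gives

$$\Delta_t\ge\mathbf P[X'>y]-\mathbf P[X>y]=\mathbf P[X=y]\,\frac{k-y}t .$$

By the inequalities of Markov and Chebyshev, with probability at least $1/12$ we have both $X<3k/4$ and $|X-\mathbf EX|\le2\sigma$. At most $4\sigma+1$ values satisfy these conditions, so

$$\Delta_t\ge\frac k{48\,t\,(4\sigma+1)}=\Omega\Big(\frac{\sqrt{kp}}{\sqrt{kp}+d}\Big).$$

The sum over $d\le n-k$ with $j\ne1$ is $\Omega\big(\sqrt{kp}\log(1+(n-k)/\sqrt{kp})\big)$. As $n\ge2k$, this is $\Omega(\sqrt{kp}\log(n/p))$.

**Two weights.** Let $w:=\min(U,\lfloor\log\kappa\rfloor+1)$ and $D:=\lfloor\frac k5\kappa^{-1/(w+1)}\rfloor$. Since $\kappa^{-1/(w+1)}\ge\frac12\kappa^{-1/(U+1)}$, it suffices to show a bound of $\Omega(D+1)$. If $D<\sqrt{kp}$, the first sequence already does so. Otherwise, $D\ge p$ and $D\ge w$.

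PE 1 receives $k$ items of weight 1. Then $D$ items of weight $w$ are dealt cyclically to the other PEs, at most $3D/p$ to each. When $d$ of them are present, a given one is missing from the sample only if $k-d+1$ items of weight 1 are drawn before it. This has probability

$$\prod_{i=d}^k\frac i{i+w}=\prod_{i=0}^{w-1}\frac{d+i}{k+1+i}\le\Big(\frac{2D}k\Big)^w .$$

A given PE $j\ne1$ therefore has an unsampled item with probability at most $\frac32\kappa(2D/k)^{w+1}\le\frac32(\frac25)^2<\frac13$. Before and after each arrival, its count equals its number of items with probability at least $2/3$. Hence $\Delta_t\ge1/3$ for all $D$ arrivals.

**Growing weights.** Let $p\ge\log k$ and $s:=\max(2,\lceil\log\kappa\rceil)\le p$. Form $s$ teams of $\lfloor p/s\rfloor$ PEs, and put $b:=\lceil4k/\lfloor p/s\rfloor\rceil\le\min(4k,9\kappa s)$. Let $L$ be the smallest positive integer with

$$L^{s-1}\ge6b\qquad\text{and}\qquad\Big(1+\frac L{8k}\Big)^{k/2}\ge6b .$$

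Then $2\le L=O(\log2\kappa)$. In phase $\ell=0,\dots,\lfloor\log_LU\rfloor$, we deal $4k$ items of weight $L^\ell$ cyclically to team $\ell\bmod s$. This uses at most $4k\log(2U)$ items, and a PE receives at most $b$ per phase.

Consider a moment in phase $\ell\ge1$ when at most $k/2$ of its items have arrived, and a PE $j$ of the active team. Rescale the weights so that phase $\ell-1$ has weight 1.

- The items of PE $j$ from earlier phases weigh at most $2bL^{1-s}\le1/3$ in total. In each of the $k$ draws, the remaining weight is at least $3k$. So one of these items is sampled with probability at most $1/9$.
- An item of phase $\ell$ is missed only if at least $k/2$ items of earlier phases are drawn before it. Those phases weigh at most $8k$ in total. So this has probability at most $(1+L/8k)^{-k/2}\le1/(6b)$.

With probability at least $1-\frac19-\frac16>\frac23$, the count of PE $j$ thus equals its number of items from phase $\ell$. Hence $\Delta_t\ge1/3$ for the first $\lfloor k/2\rfloor$ arrivals of each phase $\ell\ge1$.

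For $U\ge L$, this gives $\Omega(k\log U/\log\log4\kappa)$ messages. For $U<L$, the last factor of $\Phi$ is $O(1)$, and the first two sequences suffice. ∎

**Corollary 9.** An algorithm that stores no items other than the sample and the current batch needs $\Omega(k\log(n/k))$ expected messages on some uniform stream.

*Proof.* Use the first sequence above and the two continuations from Lemma 7. After an empty batch, the sample cannot change. After an arrival at PE $j$, the count of PE $j$ can grow by at most one. The two counts therefore differ with probability at least $\mathbf E[X']-\mathbf E[X]\ge k/(2t)$ for $j\ne1$. This takes the place of $\Delta_t$, and summing over $t$ proves the claim. ∎

## 6 Conclusions

Leaving the sampled items where they arrived, as proposed in [7], reduces the number of messages asymptotically when $k/p$ is large. With $O(k)$ stored items, doubling the stream costs $\Theta(\sqrt{kp})$ messages, although $\Theta(k)$ new items enter a uniform sample in that time. We also determined the additional cost of integer weights, provided that $p\ge\log k$ and the stream is long enough.

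Several questions remain. For $p<\log k$ and large $U$, our bounds can differ in the last factor of $\Phi$, and we did not treat $k<p$. Our algorithm uses a coordinator and resolves reports sequentially. It would be useful to reach the same message count with balanced load and polylogarithmic latency per batch. Finally, we have not implemented the algorithm, and its constant factors are not optimized.
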